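\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\alg}[1]{\texttt{#1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}

\title{Distributed k-Means with Outliers in Two Rounds:\\ The Price of a Centroid Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In discrete k-means the centers must be input points, so a coreset has to contain good centers in addition to preserving costs. Dandolo, Pietracaprina and Pucci obtain such a coreset for k-means with $z$ outliers by scanning the data twice, which results in a 3-round MapReduce algorithm for datasets of doubling dimension $D$. We determine what it costs to drop the second scan. If the partition of the $n$ points is fixed, the local memory necessary and sufficient for a $(1+\gamma)$-approximation in 2 rounds is
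\[
\Theta\Big(\min\Big\{n,\ \sqrt{nz}+n^{\frac{D+1}{D+2}}\,(k\gamma^{-D})^{\frac{1}{D+2}}\Big\}\Big),
\]
with absolute constants. If the partition is random, $O(z+\sqrt{nk}\,(C/\gamma)^{D/2}\log n)$ memory suffices, for a constant $C$, and this is nearly optimal. The latter algorithm saves a round and improves the dependence of the memory on $z$, $\gamma$ and $\log n$, while still preserving the ratio of any sequential algorithm up to a factor $1+\gamma$. The lower bounds allow arbitrary messages. For constant $k,z,\gamma,D$, the same techniques show that one streaming pass requires $\Theta(n^{D/(D+2)})$ words in adversarial order, but only polylogarithmically many in random order.
\end{abstract}

\section{Introduction}\label{sec:intro}
Center-based clustering describes a dataset through a few representatives. In a general metric space, the natural representatives are the data items themselves. This leads to \emph{discrete k-means}: given $n$ points $P$, choose $k$ of them as centers so as to minimize the sum of the squared distances from the points to their nearest centers. In \emph{k-means with $z$ outliers}, the $z$ largest terms of the sum are dropped, which protects the solution from noise.

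When $P$ does not fit in one machine, it is customary to split it into parts, reduce each part to a small weighted coreset, and solve the problem on the union of the coresets. This takes 2 MapReduce rounds. For the discrete problem, however, the union must also be a \emph{centroid set}, that is, it must contain $k$ nearly optimal centers. The difficulty is that a point which looks unimportant in its own part may be the ideal center for points stored elsewhere. Dandolo, Pietracaprina and Pucci \cite{DPP22} overcome this difficulty with an intermediate round, in which every part is summarized again in the light of the summaries of all the others. In this paper we ask whether that round is needed, and how much memory it takes to do without it.

\subsection{Related Work}
Centroid sets come from the literature on Euclidean clustering \cite{Mat00,HM04}. For the discrete problem without outliers, Mazzetto et al.\ \cite{MPP19} observe that their 1-round coreset loses a factor 2 for k-median (the corresponding factor for k-means is 4), and introduce the intermediate round to remove the loss. The algorithm of \cite{DPP22} extends this approach to outliers. Given a sequential $\alpha$-approximation for weighted instances, it attains ratio $\alpha+O(\gamma)$ in 3 rounds with local memory $O(\sqrt{n(k+z)}\,(c/\gamma)^{2D}\log^2 n)$. Its generalization to other powers of the distance \cite{DMPP24} also takes 3 rounds.

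In 2 rounds, Chen et al.\ \cite{CAZ18} obtain ratio $O(\alpha)$. With $L$ parts, they communicate $O(Lk\log n+z)$ points if the partition is random and $O(L(k\log n+z))$ otherwise. Bicriteria protocols appear in \cite{GLZ19,GL18}, and \cite{GL18} proves an $\Omega(z)$ communication bound for adversarial partitions. Random partitions are used to spread the outliers evenly in \cite{CAZ18} and, for k-center, in \cite{CPP19,BBM23}. We use them for this purpose too, but their main role here is different and persists when $z=0$. Gaps between random and adversarial partitions are known for other problems, such as submodular maximization \cite{MZ15}.

Sampling yields very small coresets for clustering with outliers \cite{HJLW23,JL25,HLW26}. These preserve the cost of every solution, but need not contain a nearly optimal one. The closest lower bound we know is due to Charikar and Waingarten \cite{CW22}. By a reduction from indexing, they show that one pass and polylogarithmic space do not suffice to estimate the cost of the best single input center within a factor below 2. Their instances lie in $\{0,1\}^{2n}$. We follow their idea of letting later points query earlier ones. To our knowledge, the complexity in bounded dimension had not been determined.

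\subsection{Our Contribution}
We consider 2-round algorithms in which the input is partitioned independently of the points' locations, and a single reducer computes the solution from one message per part. The answer to our question depends on whether the partition is fixed or random. Let
\begin{equation}\label{eq:t}
t \;=\; z+k\left(\frac{n}{k\gamma^2}\right)^{D/(D+2)}.
\end{equation}
The lower bounds below assume $k\ge3$, $k+z\le n/8$, and $\gamma$ at most a suitable constant.
\begin{itemize}
\item \emph{Fixed partition.} The optimal local memory for ratio $1+\gamma$ is $\Theta(\min\{n,\sqrt{nt}\})$, up to constants independent of all five parameters (Theorems~\ref{thm:fixed} and~\ref{thm:lbfixed}). For constant $k,z,\gamma,D$, this is $\Theta(n^{(D+1)/(D+2)})$, against $O(\sqrt n\log^2n)$ in 3 rounds. Hence the intermediate round of \cite{DPP22} saves a polynomial factor, already for $D=1$ and $z=0$.
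\item \emph{Random partition.} Two rounds and $O(z+\sqrt{nk}\,(C/\gamma)^{D/2}\log n)$ memory suffice (Theorem~\ref{thm:random}), and $\Omega(z+\min\{\gamma n,\sqrt{nk}\,(c/\gamma)^{D/2}\})$ memory is necessary (Theorem~\ref{thm:lbrandom}). Compared with \cite{DPP22}, one round is saved, $\sqrt{nz}$ becomes $z$, and the exponent $2D$ becomes $D/2$. Compared with \cite{CAZ18}, the ratio $O(\alpha)$ becomes $(1+\gamma)\alpha$.
\item \emph{Streams.} One pass requires $\Theta(\min\{n,t\})$ words in adversarial order, whereas $O(z+k(C\gamma^{-1}\log n)^D\log^3n)$ words suffice in random order (Theorem~\ref{thm:stream}).
\end{itemize}
Here $c$ and $C$ denote absolute constants, which we have not optimized. Our coresets are built in polynomial time and can be passed to any sequential algorithm for weighted instances, bicriteria or not.

A small example shows where the exponent $D/(D+2)$ comes from. Let $k=1$ and $z=0$, on the real line. Encode bits $b_1,\dots,b_s$ by the points $20j+10b_j$, and then append $n-s$ points, split evenly between $20j-1$ and $20j+1$ for one index $j$. If $b_j=0$, the center $20j$ costs at most $n+400s^3$, while any other input point costs at least $2(n-s)$. If $b_j=1$, the point $20j$ is not available. Thus, for $s$ a small multiple of $n^{1/3}$, any fixed ratio below 2 reveals $b_j$, and a summary of the first $s$ points must retain essentially all of them.

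\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and the model. Section~\ref{sec:alg} gives the coreset construction and the algorithms. Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:stream} treats streams, and Section~\ref{sec:concl} lists some open points.

\section{Preliminaries}\label{sec:prelim}
The input $P$ consists of $n$ points of a metric space with distance $d$. Points may coincide, and sums and cardinalities count multiplicities. The one exception is the \emph{size} of a coreset, which is its number of distinct points, each stored with its multiplicity as a weight. Logarithms are in base 2, and $n$ exceeds a suitable absolute constant. We write $\cost(Q,S)=\sum_{p\in Q}d(p,S)^2$ and
\[
\OPT_{k,z}(Q)=\min\{\cost(Q\setminus Z,S):\ S,Z\subseteq Q,\ |S|\le k,\ |Z|\le z\},\qquad \OPT=\OPT_{k,z}(P).
\]
Fix an optimal solution $(S^*,Z^*)$ for $P$. The points of $P\setminus Z^*$ are the \emph{inliers}. They form clusters $C_c$, $c\in S^*$, of cardinalities $n_c$. We may assume $c\in C_c$: a center with an empty cluster can be dropped, and a center that is an outlier can swap that role with a member of its cluster.

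We use the following standard Chernoff bounds.
\begin{fact}\label{fact:chernoff}
If $X$ is a sum of independent random variables in $[0,1]$, then $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\E X$, and $\Pr[X\le \E X/2]\le e^{-\E X/8}$.
\end{fact}

\paragraph{Doubling Dimension.}
Let $\ball_Q(p,r)=\{x\in Q:d(p,x)\le r\}$. The set $P$ has doubling dimension at most $D$ if every ball of $P$ is covered by $2^D$ balls of $P$ of half the radius. Throughout, $\lambda=2^D\ge2$ is an integer and $P$ has doubling dimension at most $D$.

\begin{fact}\label{fact:pack}
Let $0<\eta\le4r$. A ball of $P$ of radius $r$ contains at most $(4r/\eta)^D$ points at pairwise distances greater than $\eta$.
\end{fact}
\begin{proof}
If $\eta\ge2r$, it contains at most one. Otherwise, halving the radius $\lceil\log(2r/\eta)\rceil$ times covers the ball with at most $(4r/\eta)^D$ balls of radius at most $\eta/2$, each containing at most one such point.
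\end{proof}

\paragraph{Model of Computation.}
We count MapReduce rounds as in \cite{DPP22}. A point or a weight occupies $O(1)$ words of $\Theta(\log n)$ bits. In a \emph{2-round algorithm}, the $n$ input positions are partitioned among reducers, independently of the points they contain. The partition is either \emph{fixed} or drawn at random from any distribution. Each reducer sends one message to a final reducer, which outputs $S\subseteq P$. The algorithm has \emph{local memory} $M$ if, on every input, both the expected cardinality of the largest part and the expected number of words received by the final reducer are at most $M$.

In the lower bounds, messages are arbitrary and computation is free. All reducers know the ambient space, the parameters, the partition and a shared random string. The algorithm must return a $(1+\gamma)$-approximation with probability at least $2/3$, for every ambient space of $n^{O(1)}$ points and every input of doubling dimension at most $D$.

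In the upper bounds, reducers only evaluate distances between points they hold. The final reducer runs a sequential algorithm \alg{Solve}. On a weighted set $T$, this returns centers in $T$ whose cost, after discarding $\bar z\ge z$ units of weight, is at most $\alpha\OPT_{k,z}(T)$, where $\alpha\ge1$. If \alg{Solve} is bicriteria, our solutions have the same numbers of centers and outliers as its own. We assume that it uses space linear in the size of $T$. Exhaustive search does so with $\alpha=1$, $k$ centers and $\bar z=z$.

\section{MapReduce algorithms for k-means with $z$ outliers}\label{sec:alg}
We describe one local procedure with two covering rules (Subsection~\ref{sub:coreset}). The first rule suits any partition (Subsection~\ref{sub:fixed}). The second gives much smaller coresets, which are accurate when the partition is random (Subsection~\ref{sub:random}). In this section $0<\gamma\le1$.

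\subsection{Coreset construction}\label{sub:coreset}
Our coresets are multisets $T=\pi(P)$, for a proxy function $\pi:P\to P$.

\begin{definition}\label{def:faithful}
A proxy function $\pi$ is \emph{$\epsilon$-faithful} if
\[
\sum_{p\in P}d(p,\pi(p))^2\le\epsilon^2\OPT
\qquad\text{and}\qquad
\sum_{c\in S^*}n_c\,d(c,\pi(c))^2\le\epsilon^2\OPT.
\]
\end{definition}
In the terminology of \cite{DPP22}, the first condition makes $T$ an $O(\epsilon)$-approximate coreset (by Lemma~1 there), and the second makes it an $O(\epsilon)$-centroid set. We only need the following consequence.

\begin{lemma}\label{lem:transfer}
If $\pi$ is $(\gamma/8)$-faithful, the solution returned by {\rm\alg{Solve}} on $\pi(P)$ costs at most $(1+\gamma)\alpha\OPT$ on $P$, after discarding $\bar z$ points.
\end{lemma}
\begin{proof}
Let $\epsilon=\gamma/8$. For $p\in C_c$ we have $d(\pi(p),\pi(c))\le d(\pi(p),p)+d(p,c)+d(c,\pi(c))$. By Minkowski's inequality, $\OPT_{k,z}(\pi(P))\le(1+2\epsilon)^2\OPT$. Let $S$ be the output of \alg{Solve}, and let $Z$ consist of $\bar z$ points of $P$ whose proxies are the discarded units. By Minkowski's inequality again,
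\[
\sqrt{\cost(P\setminus Z,S)}\le\big(\sqrt\alpha\,(1+2\epsilon)+\epsilon\big)\sqrt{\OPT}\le(1+3\epsilon)\sqrt{\alpha\OPT},
\]
and $(1+3\epsilon)^2\le1+\gamma$.
\end{proof}

Let $Q$ be a nonempty multiset of at most $n$ points of $P$. For $B>0$, define the \emph{radius} of $p\in Q$ as
\[
\rho_B(p)=\min\{r>0:\ r^2\,|\ball_Q(p,r)|\ge B\}.
\]
It follows from the definition that
\begin{equation}\label{eq:radius}
\sqrt{B/n}\le\rho_B(p)\le\sqrt B,\qquad \rho_B(x)\le\rho_B(p)+d(p,x).
\end{equation}
These radii are a variant of those of Mettu and Plaxton \cite{MP03}, whose sum estimates the cost of facility location \cite{BCIS05}. Moving each point by a small fraction of a local radius is also the approach of \cite{DK26} for min-sum clustering.

Procedure \alg{Summarize}$(Q,\kappa,\zeta,\delta)$ takes integers $\kappa\ge k$ and $\zeta\ge0$, and a precision $\delta\in(0,1]$. Let $Z_B$ consist of the $\min\{\zeta,|Q|\}$ points with the largest radii, and let $F(B)=\sum_{p\in Q\setminus Z_B}\rho_B(p)^2$.
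\begin{enumerate}
\item Let $\sqrt{B_0}$ be half the smallest nonzero distance in $Q$, or $1$ if there is none. Let $B$ be the first value in $B_0,2B_0,4B_0,\dots$ such that $F(B)\le3\kappa B$.
\item Define thresholds by one of two rules:
\[
\text{\emph{uniform} (used with $\kappa=k$): }\ \theta(p)=\delta\sqrt{kB/n};
\qquad
\text{\emph{adaptive}: }\ \theta(p)=\delta\rho_B(p).
\]
\item Make each point of $Z_B$ its own proxy, and scan the other points. If a previously selected point lies within $\theta(p)$ of the current point $p$, make it the proxy of $p$. Otherwise \emph{select} $p$ and make it its own proxy. Return the multiset of proxies.
\end{enumerate}
Step~3 is the greedy covering of \alg{CoverWithBalls} \cite{MPP19,DPP22}, with different thresholds. Step~1 stops at the latest when $B\ge|Q|\operatorname{diam}(Q)^2$, since then all squared radii equal $B/|Q|$. The procedure runs in polynomial time and in space linear in the number of distinct points of $Q$. It does not use $D$.

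The first lemma controls how far points move.

\begin{lemma}\label{lem:budget}
Suppose that $\cost(Q\setminus Z,S)\le V$ for some $S\subseteq P$ and $Z\subseteq Q$ with $|S|\le k$ and $|Z|\le\zeta$. Then either every point of $Q$ is at distance $0$ from its proxy, or $B\le12V/\kappa$ and $F(B)\le36V$.
\end{lemma}
\begin{proof}
Consider a cluster of $Q\setminus Z$ with center $c\in S$, $s$ points, and cost $sa^2$. At least $s/2$ of its points are within $\sqrt2a$ of $c$. Hence, for every $B'>0$ and every $p$ in the cluster,
\[
\rho_{B'}(p)^2\le\max\{(d(p,c)+\sqrt2a)^2,\ 2B'/s\}\le2d(p,c)^2+4a^2+2B'/s.
\]
Summing over $Q\setminus Z$ gives $F(B')\le6V+2kB'$. If $B=B_0$, all thresholds are at most $\sqrt{B_0}$, so no point moves. Otherwise $3\kappa B/2<F(B/2)\le6V+kB$. Therefore $B\le12V/\kappa$ and $F(B)\le3\kappa B\le36V$.
\end{proof}

The next lemma is the key to the size bounds. In it, the contribution of the $\zeta$ discarded points is damped at small scales.

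\begin{lemma}\label{lem:packing}
Let $0<\eta\le16R$, and let $Y\subseteq Q$ consist of points of radius at most $R$ at pairwise distances greater than $\eta$. Then
\[
|Y|\le(16R/\eta)^D\,\big(12\kappa+36\zeta R^2/B\big).
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_B$. We first show, by induction in increasing order of radius, that for every $p\in Q$,
\begin{equation}\label{eq:mass}
\sum_{x\in\ball_Q(p,2\rho(p))}\rho(x)^2\ge B/4.
\end{equation}
If all points of $\ball_Q(p,\rho(p))$ have radius at least $\rho(p)/2$, this follows from the definition of $\rho(p)$. Otherwise, some $x$ in that ball has $\rho(x)<\rho(p)/2$. Then $\ball_Q(x,2\rho(x))\subseteq\ball_Q(p,2\rho(p))$, and the inductive hypothesis applies to $x$.

Let $Y'$ be a maximal subset of $Y$ with pairwise distances greater than $4R$. The balls in \eqref{eq:mass} around the points of $Y'$ are disjoint, and by \eqref{eq:radius} their points have radius at most $3R$. So $|Y'|B/4\le F(B)+9\zeta R^2$, which gives $|Y'|\le12\kappa+36\zeta R^2/B$. Every point of $Y$ is within $4R$ of $Y'$, and Fact~\ref{fact:pack} concludes the proof.
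\end{proof}

\begin{lemma}\label{lem:size}
The output of {\rm\alg{Summarize}} has size
\begin{itemize}
\item[(a)] at most $37\zeta+15k\,(256n/(k\delta^2))^{D/(D+2)}$ under the uniform rule;
\item[(b)] $O(\zeta+\kappa\,(32/\delta)^D\log n)$ under the adaptive rule.
\end{itemize}
\end{lemma}
\begin{proof}
The set $Z_B$ contributes at most $\zeta$ points. We count the selected ones.

(a) They are at pairwise distances greater than $\eta=\delta\sqrt{kB/n}$. Let $s=(256n/(k\delta^2))^{D/(D+2)}$ and $R=\sqrt{B/s}$, so that $(16R/\eta)^D=s\ge1$. At most $F(B)/R^2\le3ks$ selected points have radius above $R$. By Lemma~\ref{lem:packing}, at most $12ks+36\zeta$ have radius at most $R$.

(b) Let $s=(32/\delta)^D$. Group the selected points by radius into classes $(R/2,R]$, with $R=2^{-i}\sqrt B$ and $i\ge0$. By \eqref{eq:radius}, there are $O(\log n)$ nonempty classes. Those with $R^2>B/s$ contain at most $4sF(B)/B\le12\kappa s$ points altogether. Within a class, distances exceed $\delta R/2$, so by Lemma~\ref{lem:packing} the class has at most $12\kappa s+36\zeta sR^2/B$ points. Over the classes with $R^2\le B/s$, the second terms form a geometric series of sum at most $48\zeta$.
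\end{proof}

\subsection{Complete algorithm for a fixed partition}\label{sub:fixed}
\paragraph{First Round.} Split $P$ arbitrarily into $L$ parts $P_i$ of nearly equal cardinality. Run \alg{Summarize}$(P_i,k,z,\gamma/28)$ on each part, with the uniform rule.

\paragraph{Second Round.} Run \alg{Solve} on the union of the outputs.

\begin{theorem}\label{thm:fixed}
The above deterministic algorithm has ratio $(1+\gamma)\alpha$. With $t$ as in \eqref{eq:t} and $L=\lceil\sqrt{n/t}\,\rceil$, its local memory is $O(\min\{n,\sqrt{nt}\})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:budget} to $P_i$ with $S^*$, $Z^*\cap P_i$ and $V=\OPT$. Every point moves by at most $(\gamma/28)\sqrt{12\OPT/n}\le(\gamma/8)\sqrt{\OPT/n}$. So the proxy function is $(\gamma/8)$-faithful, and Lemma~\ref{lem:transfer} gives the ratio. By Lemma~\ref{lem:size}(a), each output has size $O(t)$, and the memory is $O(\min\{n,\ n/L+Lt\})$.
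\end{proof}

\subsection{Improved local memory through a random partition}\label{sub:random}
Suppose now that each point goes to one of $L$ reducers at random. A cluster with many more than $L\log n$ points is visible to the reducer holding its center, and makes the radius of that center small. A smaller cluster may be invisible, but it tolerates a displacement of its center of order $\gamma\sqrt{\OPT/(kL\log n)}$. The reducer can afford this precision, because it sees only about a $1/L$ fraction of the optimal cost.

We carry out the argument for an aggregation tree with $h\ge1$ levels and fan-in $b\ge2$, where $b^h\le n^2$. The 2-round algorithm is the case $h=1$. Level $j\in\{1,\dots,h\}$ has $L_j=b^{h+1-j}$ nodes. Let
\[
\ell=\lceil\log n\rceil,\qquad \zeta_j=\lceil6(z/L_j+\ell)\rceil,\qquad \delta=\gamma/(14000h).
\]
Each input point is sent to an independent, uniformly random node of level 1. In round $j$, each node of level $j$ runs \alg{Summarize}$(Q,k\ell,\zeta_j,\delta)$ with the adaptive rule on the multiset $Q$ it has received, and sends the output to its parent. In round $h+1$, a root collects the $b$ outputs of level $h$ and runs \alg{Solve}. Let $\pi_j(p)$ be the representative of $p$ after round $j$, with $\pi_0(p)=p$.

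\begin{lemma}\label{lem:random}
With probability at least $1-1/n$, the function $\pi_h$ is $(\gamma/8)$-faithful.
\end{lemma}
\begin{proof}
For $c\in S^*$ let $a_c^2=\cost(C_c,\{c\})/n_c$, and for $p\in C_c$ let
\[
u(p)=d(p,c)+\sqrt2\,a_c+\sqrt{\OPT/(kn_c)}.
\]
By Minkowski's inequality, the sum of $u(p)^2$ over the inliers is at most $(2+\sqrt2)^2\OPT\le12\OPT$. The \emph{core} of $C_c$ consists of its points within $\sqrt2a_c$ of $c$, and has at least $n_c/2$ points. For all $p\in C_c$ we have $u(c)\le u(p)$, and $u(x)\le2u(p)$ for every $x$ in the core.

Let $E_j$ consist of $Z^*$ and the $L_j\ell$ inliers with the largest values of $u$ (all inliers, if there are fewer). Outside $E_j$ we have $u(p)^2\le12\OPT/(L_j\ell)$. For a node $v$ of level $j$, let $P_v$ be the set of input points sent to its subtree. It contains each point independently with probability $1/L_j$. Consider the following events:
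\begin{itemize}
\item[(i)] $|P_v\cap E_j|\le\zeta_j$;
\item[(ii)] $U_v:=\sum_{p\in P_v\setminus E_j}u(p)^2\le72\OPT/L_j$;
\item[(iii)] for every $c$ with $n_c\ge64L_j\ell$, the set $P_v$ contains at least $n_c/(4L_j)$ points of the core of $C_c$.
\end{itemize}
By Fact~\ref{fact:chernoff}, (i) and (ii) each fail with probability at most $2^{-6\ell}$, and (iii) fails with probability at most $ke^{-4\ell}\le n^{-4}$. There are at most $2n^2$ nodes, so with probability at least $1-1/n$ all these events hold. Assume that they do.

We prove by induction on $j$ that
\begin{equation}\label{eq:pointwise}
d(p,\pi_j(p))\le500j\delta\,u(p)\qquad\text{for every inlier }p.
\end{equation}
This is trivial for $j=0$. Let $v$ be a node of level $j\ge1$, whose input is $Q=\pi_{j-1}(P_v)$. Since $500h\delta\le1$, the inductive hypothesis gives $d(\pi_{j-1}(p),c)\le2u(p)$ for all $p\in C_c$. By (i), Lemma~\ref{lem:budget} applies with $S=S^*$ and $V=4U_v$. If no point moves at $v$, there is nothing to prove. Otherwise, by (ii),
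\[
B\le\frac{3456\,\OPT}{kL_j\ell}.
\]
Let $p\in P_v\cap C_c$, and let $\rho$ be the radius of $\pi_{j-1}(p)$ in $Q$. If $n_c<64L_j\ell$, then
\[
\rho^2\le B\le64\cdot3456\,\frac{\OPT}{kn_c}\le(500u(p))^2.
\]
Otherwise, by (iii), $Q$ contains the representatives of at least $n_c/(4L_j)$ core points $x$. Each of them is within $2u(p)+2u(x)\le6u(p)$ of $\pi_{j-1}(p)$. Hence
\[
\rho^2\le\max\{36u(p)^2,\ 4L_jB/n_c\}\le(500u(p))^2.
\]
The representative of $p$ moves by at most $\delta\rho$ in round $j$, and \eqref{eq:pointwise} follows.

Applying \eqref{eq:pointwise} to the centers, and using $u(c)\le u(p)$ for $p\in C_c$, we get
\[
\sum_{c\in S^*}n_c\,d(c,\pi_h(c))^2\le12\,(500h\delta)^2\OPT\le(\gamma/8)^2\OPT.
\]
Finally, the squared movements at $v$ of all points, outliers included, sum to at most $144\delta^2U_v$: either nothing moves, or they sum to at most $\delta^2F(B)$ and $F(B)\le36\cdot4U_v$. Over one level they sum to at most $1728\delta^2\OPT$. Minkowski's inequality over the levels gives $\sum_{p\in P}d(p,\pi_h(p))^2\le1728(h\delta)^2\OPT\le(\gamma/8)^2\OPT$.
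\end{proof}

\begin{theorem}\label{thm:random}
Let $2\le r\le\log n$ and $\tau=k(Cr/\gamma)^D\log^2n$, for a suitable absolute constant $C$. There is an $r$-round algorithm with local memory $O(z+n^{1/r}\tau^{1-1/r})$ that has ratio $(1+\gamma)\alpha$ with probability at least $1-1/n$. For $r=2$ the memory is
\[
O\big(z+\sqrt{nk}\,(2C/\gamma)^{D/2}\log n\big).
\]
\end{theorem}
\begin{proof}
If $\tau\ge n$, gather $P$ in one reducer. Otherwise take $h=r-1$ and $b=\lceil(n/\tau)^{1/r}\rceil$, so that $b\ge2$ and $b^h\le n^2$. Lemmas~\ref{lem:transfer} and~\ref{lem:random} give the ratio. By Fact~\ref{fact:chernoff}, the largest part has $O(n/b^h+\log n)$ points, in expectation and with high probability. By Lemma~\ref{lem:size}(b), an output of level $j$ always has size $O(z/L_j+\tau)$. Since $b\le L_j$, its parent receives $O(z+b\tau)$ words.
\end{proof}

The dimension is used only to tune the number of reducers. Without knowing $D$, the choice $b=\lceil\sqrt{n/k}/\log n\rceil$ gives 2 rounds and memory $O(z+\sqrt{nk}\,(2C/\gamma)^D\log n)$.

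\section{Lower bounds}\label{sec:lb}
In this section $k\ge3$ and $k+z\le n/8$. We first set up two tools, and then treat fixed and random partitions in turn.

\subsection{Hard spaces and a decoding lemma}
Since $D$ appears in the exponents, the hard instances must have doubling dimension at most $D$, and not merely $O(D)$. Call a finite metric space \emph{splittable} if each ball of radius $r$ can be partitioned into at most $\lambda$ sets of diameter at most $r/2$. Every multiset from a splittable space has doubling dimension at most $D$.

Two examples will be used. The first is the \emph{path} $\{-1,0,3\}\subset\mathbb R$, with \emph{middle} $0$ and \emph{ends} $-1$ and $3$. The second is the space $\U_N$ of the first $N$ leaves of the complete $\lambda$-ary tree of height $\lceil\log_\lambda N\rceil$. Two distinct leaves are at distance $2^{i-1}$ if their lowest common ancestor has height $i$. A ball of $\U_N$ is a subtree and splits into the subtrees of its children. Nonzero distances lie in $[1,N^{1/D}]$. We call $N$ \emph{regular} if $N=a\lambda^i$ for integers $1\le a\le\lambda$ and $i\ge0$. In that case the isometries of $\U_N$ act transitively. For every real $x\ge1$ there is a regular $N\in[x/2,x]$.

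\begin{fact}\label{fact:subst}
Replace each point $x$ of a splittable space $X$ by a splittable space $Y_x$ of diameter at most half the minimum distance of $X$. For $x\ne x'$, put all points of $Y_x$ at distance $d(x,x')$ from all points of $Y_{x'}$. The result is a splittable metric space.
\end{fact}
\begin{proof}
The triangle inequality is immediate. A ball that meets only one $Y_x$ is a ball of $Y_x$. Any other ball, of radius $r$, is the union of the $Y_x$ over a ball of $X$ of radius $r$, and each $Y_x$ has diameter at most $r/2$. It inherits the partition of that ball of $X$.
\end{proof}

Our spaces are assembled by two applications of Fact~\ref{fact:subst}. First, we substitute $k+z$ splittable \emph{components} into a scaled copy of $\U_{k+z}$, whose minimum distance is $2n$ times the largest diameter of a component. The resulting points are called \emph{sites}. Second, certain \emph{candidate sites} are each replaced by a tiny copy of $\U_n$. An input point at such a site is a \emph{candidate}, and its position within the site is its \emph{label}. Labels are always independent and uniform.

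One component is a single site, the \emph{padding} site. It receives all input points not otherwise placed. An \emph{isolated} point is the only input point of its component.

Call the centers and the outliers of a solution its \emph{tokens}. Whenever we evaluate costs, the instance will have a solution that serves every non-outlier within its own component. Then every 2-approximation has a token in each occupied component, since a single connection between components costs more than $2\OPT$. In particular:
\begin{itemize}
\item[$(*)$] if $k+z$ components are occupied, a 2-approximation has exactly one center and no outlier in every component with at least two input points.
\end{itemize}

For a random input, let the \emph{skeleton} $\Xi$ consist of everything except the labels: the random string, the partition, and the sites of all points. The \emph{view} $\Xi_i$ of reducer $i$ consists of the random string, the partition, and the sites of its own points. Its message $\Pi_i$ is a function of $\Xi_i$ and of the labels of its candidates. The output is a function of $\Xi$ and $\Pi=(\Pi_i)_i$.

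\begin{lemma}\label{lem:decode}
Let $K$ be a set of at most $G$ \emph{critical} candidates, determined by $\Xi$, each of which is the only input point at its site. Suppose that
\begin{itemize}
\item[(a)] $\Pr[p\in K\mid\Xi_i]\le\beta$ for every reducer $i$ and every candidate $p$ in its view;
\item[(b)] the expected number of critical candidates in the output is at least $G/6$, where an output not contained in $P$ counts as zero.
\end{itemize}
Then the messages have expected total length $\Omega(G/\beta)$ words.
\end{lemma}
\begin{proof}
Fix a value $\xi$ of $\Xi$. For a candidate $p$ of reducer $i$, let $\iota_p$ be the mutual information between its label and $\Pi_i$, given $\Xi=\xi$. This quantity depends on $\xi$ only through $\Xi_i$. Given $\Xi=\xi$, the labels are independent, and different messages depend on disjoint sets of labels. Hence $\iota_p$ is also the information between the label of $p$ and all of $\Pi$, and $\sum_p\iota_p\le H(\Pi\mid\Xi=\xi)$.

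For $p\in K$, guess its label by reading any output point at its site. The guess is right whenever the output is contained in $P$ and includes $p$. By Fano's inequality, it is right with probability at most $(\iota_p+1)/\log n$. Using first (b) and then (a),
\[
\frac G6\log n\le G+\E\sum_{p\in K}\iota_p\le G+\beta\,\E\sum_p\iota_p\le G+\beta H(\Pi).
\]
So $H(\Pi)=\Omega((G/\beta)\log n)$. The lemma follows because a random string of expected length $x$ bits has entropy $O(x+1)$.
\end{proof}

\subsection{Fixed partitions}
\begin{lemma}\label{lem:lbparts}
Let $0<\gamma\le1/6$. Fix $L\ge1$ disjoint sets of positions, each of cardinality between $m$ and $n/2$ and held by its own reducer. Any remaining points are given to the final reducer for free. Then a $(1+\gamma)$-approximation requires the $L$ reducers to send $\Omega(L\min\{m,t\})$ words in expectation, on some input.
\end{lemma}
\begin{proof}
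We prove the bound separately for the two terms of $t$.

\emph{The second term.} Let $G=\min\{k-1,m\}$, $w=\lfloor n/(8k)\rfloor\ge n/(16k)$ and $\Delta=3\gamma$. Choose a regular $N\in[x/2,x]$, where
\[
x=\min\Big\{m/G,\ \max\big\{1,\ (w/(324\Delta^2))^{D/(D+2)}\big\}\Big\}.
\]
Then $GN\le m$ and $GN=\Omega(\min\{m,t-z\})$.

Let $d_0$ be $\Delta$ times the metric of $\U_N$. A \emph{block} is the set $\U_N\times\{-1,0,3\}$, with
\[
d((y,a),(y',a'))=\begin{cases}d_0(y,y')+|a-a'|&\text{if }d_0(y,y')\le1/2,\\ 18\,d_0(y,y')&\text{otherwise.}\end{cases}
\]
We check that it is a splittable metric space. The relation $d_0\le1/2$ divides $\U_N$ into subtrees. For each such subtree $A$, the product $A\times\{-1,0,3\}$ has three layers and diameter at most $9/2$. A ball of radius $r$ in this product is a ball of one layer if $r<1$. It meets at most two layers, each of diameter at most $1/2$, if $1\le r<3$. If $r\ge3$, it splits into its portions in layers $\{-1,0\}$ and in layer $3$, both of diameter at most $3/2$. The block is obtained by substituting these products into a scaled space $\U_{N'}$ whose nonzero distances exceed $9$, so Fact~\ref{fact:subst} applies.

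We use $G$ blocks as components, with candidate sites $(y,0)$. A reducer \emph{holds the pattern} if it has one candidate at each of the $GN$ candidate sites, in a fixed order, followed by padding. The input is drawn as follows.
\begin{itemize}
\item With probability $1/2$, all $L$ reducers hold the pattern, and $K=\emptyset$.
\item Otherwise, one uniformly random reducer holds the pattern. For each block $g$ we draw $y_g\in\U_N$ uniformly. The positions outside that reducer receive $w$ points at each of $(y_g,-1)$ and $(y_g,3)$ for every $g$, then $k+z-1-G$ isolated points, and then padding. There are at least $n/2$ such positions, so at least two are left for padding. The critical candidates are those at the sites $(y_g,0)$.
\end{itemize}
A reducer sees the pattern with probability at least $1/2$. A given candidate of its pattern is critical with probability $1/(2LN)$. So condition (a) of Lemma~\ref{lem:decode} holds with $\beta=1/(LN)$.

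In the second case, $(*)$ forces one center in each block. If the center is a candidate, the $N$ candidates of the block pay a total $E$ that, by transitivity, does not depend on which one is chosen. Moreover $E\le w$: either $N=1$ and $E=0$, or $E\le N(18\Delta N^{1/D})^2\le w$. The cost of the block is therefore
\begin{itemize}
\item $10w+E\le11w$, if the center is the critical candidate;
\item at least $w((1+\Delta)^2+(3+\Delta)^2)+E$, if it is another candidate;
\item at least $16w$, if it is not a candidate.
\end{itemize}
Each missed critical candidate thus adds at least $8\Delta w=24\gamma w$, while $\OPT\le11Gw$. A $(1+\gamma)$-approximation misses fewer than $G/2$ of them. The expected number in the output is at least $\frac12\cdot\frac23\cdot\frac G2=G/6$, and Lemma~\ref{lem:decode} gives $\Omega(LGN)$ words.

\emph{The term $z$.} Now the pattern consists of $N=\min\{m,k+z-1\}$ candidates, each at the middle of its own path component. We use the same two cases. In the second, the outside positions receive one point at each end of a uniformly random one of these paths, $k+z-1-N$ isolated points, and padding. The candidate of the chosen path is critical. By $(*)$, a 2-approximation costs $10$ if this candidate is a center and at least $17$ otherwise. Lemma~\ref{lem:decode} applies with $G=1$ and $\beta=1/(LN)$.
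\end{proof}

\begin{theorem}\label{thm:lbfixed}
Let $0<\gamma\le1/6$. Every 2-round $(1+\gamma)$-approximation algorithm with a fixed partition, even a randomized one, has local memory $M=\Omega(\min\{n,\sqrt{nt}\})$.
\end{theorem}
\begin{proof}
Let $m=\lceil M\rceil$. We may assume $m\le n/6$. Merge the reducers greedily into $L\ge n/(3m)$ groups, each holding between $m$ and $3m$ positions. Lemma~\ref{lem:lbparts} gives $M=\Omega((n/M)\min\{M,t\})$, which is the claim.
\end{proof}

\subsection{Random partitions}
A random partition exposes the heavy sites of the previous construction to every reducer. We therefore hide the query in a few light points. They fix the position of a second center, which in turn determines the best first center.

\begin{theorem}\label{thm:lbrandom}
Let $0<\gamma\le10^{-6}$ and $c=1/(2\cdot10^5)$. Every 2-round $(1+\gamma)$-approximation algorithm, with any distribution over partitions, has local memory
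\[
M=\Omega\big(z+\min\{\gamma n,\ \sqrt{nk}\,(c/\gamma)^{D/2}\}\big).
\]
\end{theorem}
\begin{proof}
We may assume $M\le n/20$. We describe the input through $n$ \emph{slots}, matched to the positions by a uniformly random bijection that is included in every view. The partition of the slots is independent of their contents. Any two given slots share a reducer with probability at most $M/n$.

\emph{Step 1: $M=\Omega(k+z)$.} Put one candidate at the middle of each of $k+z-1$ path components. Put two further fixed slots at the ends of a uniformly random path, and let the rest be padding. By $(*)$, the candidate of that path belongs to every $(1+\gamma)$-approximation. Declare it critical if its reducer holds neither of the two slots, which happens with probability at least $9/10$. The view of a reducer holding neither slot is independent of the chosen path. As $2/3-1/10\ge1/6$, Lemma~\ref{lem:decode} applies with $G=1$ and $\beta=1/(k+z-1)$. This proves the theorem when $k>\gamma n$, so from now on assume $k\le\gamma n$.

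\emph{Step 2: the space.} Let $G=\lfloor(k-1)/2\rfloor\ge k/4$ and $\Delta=10^5\gamma\le1/10$. Let $w_0$ be the largest power of two not exceeding $n/(4000G)$. Put $w=400w_0$ and $A=\lfloor4\Delta w_0\rfloor$, so that $50\le50\gamma n/k\le A\le w_0$. Let $2^f$ be the largest power of two not exceeding $\min\{(2\Delta)^{-D},A/2\}$, and set
\[
N=2^f-1,\qquad \mu=\min\{\lfloor n/(10M)\rfloor,\ \lfloor A/N\rfloor\}\ge2.
\]
A \emph{block} now has three regions $X$, $Y$ and $W$. Region $X$ is a path whose middle is replaced by $\U_N$ scaled by $\Delta$, which has diameter at most $1/2$. These $N$ middle sites are candidate sites $X_j$, indexed by the nonzero vectors $j\in\mathbb F_2^f$. Region $Y$ is a copy of $X$ at distance $10$ from it, with candidate sites $Y_j$. By Fact~\ref{fact:subst}, $X\cup Y$ is splittable. Region $W$ is $\U_{N+1}$ scaled by $\Delta$, with sites indexed by all $\sigma\in\mathbb F_2^f$. Writing $\langle\sigma,j\rangle\in\{0,1\}$ for the inner product modulo 2, we set
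\[
d(\sigma,X_j)=20+\Delta\langle\sigma,j\rangle,\qquad d(\sigma,Y_j)=20+\Delta(1-\langle\sigma,j\rangle),
\]
and put $\sigma$ at distance $20+\Delta$ from the four ends.

The triangle inequality holds because distinct sites are at least $\Delta$ apart, both $W$ and $X\cup Y$ have diameter at most $10$, and all distances between them lie in $[20,20+\Delta]$. A ball of radius below $20$ is a ball of $W$ or of $X\cup Y$, and a larger ball splits into its portions in these two sets. So the block is splittable.

\emph{Step 3: the input.} There are $G$ blocks. Each receives $w$ points at each of its four ends, and $w_0$ points spread evenly over $W$ (note that $2^f$ divides $w_0$). It also has $N\mu\le A$ candidate slots $(j,s)$, with $j\ne0$ and $1\le s\le\mu$. Independently of the other blocks, it is \emph{inactive} or \emph{active}, each with probability $1/2$.
\begin{itemize}
\item In an inactive block, every slot $(j,s)$ lies at $X_j$.
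\item In an active block, one uniformly random slot $(j,s)$ is \emph{planted}. Its $\mu-1$ \emph{companions} $(j,s')$, $s'\ne s$, are moved to $Y_j$. All other slots, the planted one included, stay as in an inactive block.
\end{itemize}
The blocks use at most $1602Gw_0\le n/2$ points. We add $k+z-1-2G$ isolated points and padding. A planted candidate is alone at its site, and we call it critical if its reducer holds none of its companions.

If slot $p$ is critical, making its block inactive does not change the view of its reducer. The inactive configuration is $N\mu$ times as likely as the one that plants $p$. Hence condition (a) of Lemma~\ref{lem:decode} holds with $\beta=1/(N\mu)$.

\emph{Step 4: good solutions contain most planted candidates.} Say that a solution treats a block \emph{normally} if its only tokens there are one center in $X$ and one in $Y$. Let $\phi_g$ be the least cost of a normal treatment of block $g$, so that $\OPT\le\sum_g\phi_g$. Choosing a candidate of $X$ and an end of $Y$ shows that
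\[
\phi_g\le10w+16w+(20+\Delta)^2w_0+N\mu/4\le28w.
\]
In an active block, choosing the planted candidate, at $X_j$, and a companion, at $Y_j$, serves all of $W$ at distance $20$. So in that case $\phi_g\le21w+N\mu/4\le21w+\Delta w_0$.

Consider a normal treatment that misses the planted candidate. If it has a center at an end, it costs at least $26w$. Otherwise its centers are at $X_{j'}$ and $Y_j$, with $j'\ne j$. These two vectors are linearly independent, so a quarter of the sites of $W$ are at distance $20+\Delta$ from both centers, and the cost is at least $21w+10\Delta w_0$. Either way, the cost exceeds $\phi_g$ by at least $9\Delta w_0$.

Now take a $(1+\gamma)$-approximation. There are $k+z-2G$ occupied components other than blocks. So the blocks hold at most $2G$ tokens, and at least one each. Let $a$ be the number of blocks with at most two tokens that are not treated normally, and let $a'$ be the number with at least three tokens. The latter are at most as many as the blocks with a single token, so $a'\le a$. In a block of the first kind, $X$ or $Y$ has no center, and the cost is at least $100(2w-2)\ge\phi_g+72w$. A block of the second kind costs at least $0\ge\phi_g-28w$. Together, these blocks exceed their values $\phi_g$ by at least
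\[
72wa-28wa'\ge22w(a+a')\ge9\Delta w_0(a+a').
\]
The total excess over $\sum_g\phi_g$ is at most $28\gamma wG$. Therefore at most $28\gamma wG/(9\Delta w_0)\le G/80$ planted candidates are missed.

\emph{Step 5: conclusion.} The expected number of active blocks is $G/2$, and the algorithm succeeds with probability at least $2/3$ on every input. A planted candidate fails to be critical with probability at most $\mu M/n\le1/10$. So the expected number of critical candidates in the output is at least $G/3-G/80-G/20\ge G/6$, and Lemma~\ref{lem:decode} gives $M=\Omega(GN\mu)$.

If $\mu=\lfloor A/N\rfloor$ or $A/2\le(2\Delta)^{-D}$, then $N\mu=\Omega(A)$, and $M=\Omega(\gamma n)$. Otherwise $\mu=\Omega(n/M)$ and $N=\Omega((2\Delta)^{-D})$, so $M^2=\Omega(nk(c/\gamma)^D)$.
\end{proof}

\section{Instantiation in the streaming model}\label{sec:stream}
Suppose now that the points arrive one at a time, with $n$ and $D$ known in advance. We use the doubling algorithm of \cite{CCFM04}, as was done for k-center coresets in \cite{CPP19}. Given $q$, it uses $O(q)$ words to maintain at most $q$ clusters, each represented by an input point, and it only creates, extends or merges clusters. At the end, the distance of every point from its representative is at most a constant times the optimal $q$-center radius. Keeping a counter for each cluster provides the weights.

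\begin{theorem}\label{thm:stream}
Let $0<\gamma\le1/6$.
\begin{itemize}
\item[(a)] In adversarial order, one pass and $O(\min\{n,t\})$ words suffice for ratio $(1+\gamma)\alpha$, deterministically. If $k\ge3$ and $k+z\le n/8$, then $\Omega(\min\{n,t\})$ words are necessary for ratio $1+\gamma$ with probability $2/3$.
\item[(b)] In uniformly random order, one pass and $O(z+k(C\gamma^{-1}\log n)^D\log^3n)$ words suffice for ratio $(1+\gamma)\alpha$ with probability $1-O(1/n)$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Apply Lemmas~\ref{lem:budget} and~\ref{lem:size}(a) to $Q=P$, with $\delta$ a small constant multiple of $\gamma$. They show that $P$ is covered by $q=O(t)$ balls of radius $\delta\sqrt{12\OPT/n}$. With this $q$, the doubling algorithm yields a $(\gamma/8)$-faithful proxy function, and Lemma~\ref{lem:transfer} applies. For the lower bound, use Lemma~\ref{lem:lbparts} with $L=1$, taking as the message the memory contents after the first $\lfloor n/2\rfloor$ points.

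(b) Use the tree of Subsection~\ref{sub:random} with $b=2$ and $h=\lceil\log n\rceil$. Cut the stream into $2^h$ consecutive segments whose lengths have the uniform multinomial distribution. The lengths can be drawn one at a time, each being binomial given the sum of the previous ones. Since the order is random, the points fall into independent uniform segments, so Lemma~\ref{lem:random} applies. With probability $1-O(1/n)$, all segments have $O(\log n)$ points. Evaluating the tree from left to right stores $O(1)$ outputs per level. By Lemma~\ref{lem:size}(b), those of level $j$ have size $O(z/L_j+k(Ch/\gamma)^D\log^2n)$. Summing over the levels completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
Requiring a coreset to contain good centers has a polynomial price when the parts of a fixed partition are summarized in isolation, and we have determined this price up to absolute constants. The intermediate round of \cite{DPP22} avoids it. A random partition avoids it as well, without the extra round and with nearly optimal memory.

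For random partitions, a factor $2^{O(D)}\log n$ separates our bounds when $\sqrt{nk}\,(c/\gamma)^{D/2}\le\gamma n$. Beyond that range, the memory lies between $\Omega(z+\gamma n)$ and $O(n)$. Our lower bounds do not cover map functions that replicate points or route them by location. It would also be interesting to find the exact dependence on $\gamma$ in Euclidean spaces, since our hard instances are not Euclidean.

\begin{thebibliography}{99}
\bibitem{BCIS05} M.~B\u{a}doiu, A.~Czumaj, P.~Indyk, and C.~Sohler. Facility location in sublinear time. In \emph{ICALP}, 2005.
\bibitem{BBM23} M.~de Berg, L.~Biabani, and M.~Monemizadeh. $k$-center clustering with outliers in the MPC and streaming model. arXiv:2302.12811, 2023.
\bibitem{CPP19} M.~Ceccarello, A.~Pietracaprina, and G.~Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. \emph{PVLDB}, 12(7), 2019.
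\bibitem{CCFM04} M.~Charikar, C.~Chekuri, T.~Feder, and R.~Motwani. Incremental clustering and dynamic information retrieval. \emph{SIAM J. Comput.}, 33(6), 2004.
\bibitem{CW22} M.~Charikar and E.~Waingarten. Polylogarithmic sketches for clustering. arXiv:2204.12358, 2022.
\bibitem{CAZ18} J.~Chen, E.~Sadeqi Azer, and Q.~Zhang. A practical algorithm for distributed clustering and outlier detection. In \emph{NeurIPS}, 2018.
\bibitem{DK26} A.~Dallal and R.~Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.
\bibitem{DMPP24} E.~Dandolo, A.~Mazzetto, A.~Pietracaprina, and G.~Pucci. MapReduce algorithms for robust center-based clustering in doubling metrics. \emph{J. Parallel Distrib. Comput.}, 2024.
\bibitem{DPP22} E.~Dandolo, A.~Pietracaprina, and G.~Pucci. Distributed k-means with outliers in general metrics. arXiv:2202.08173, 2022.
\bibitem{GLZ19} S.~Guha, Y.~Li, and Q.~Zhang. Distributed partial clustering. \emph{ACM Trans. Parallel Comput.}, 6(3), 2019.
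\bibitem{GL18} X.~Guo and S.~Li. Distributed $k$-clustering for data with heavy noise. arXiv:1810.07852, 2018.
\bibitem{HM04} S.~Har-Peled and S.~Mazumdar. On coresets for k-means and k-median clustering. In \emph{STOC}, 2004.
\bibitem{HJLW23} L.~Huang, S.~H.-C. Jiang, J.~Lou, and X.~Wu. Near-optimal coresets for robust clustering. In \emph{ICLR}, 2023.
\bibitem{HLW26} P.~Huang, Y.~Li, and X.~Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.
\bibitem{JL25} S.~H.-C. Jiang and J.~Lou. Coresets for robust clustering via black-box reductions to vanilla case. arXiv:2502.07669, 2025.
\bibitem{Mat00} J.~Matou\v{s}ek. On approximate geometric $k$-clustering. \emph{Discrete Comput. Geom.}, 24(1), 2000.
\bibitem{MPP19} A.~Mazzetto, A.~Pietracaprina, and G.~Pucci. Accurate MapReduce algorithms for $k$-median and $k$-means in general metric spaces. In \emph{ISAAC}, 2019.
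\bibitem{MP03} R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 32(3), 2003.
\bibitem{MZ15} V.~Mirrokni and M.~Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In \emph{STOC}, 2015.
\end{thebibliography}

\end{document}
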